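# On the Number of Linear Regions of Narrow Deep Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear regions a deep rectifier network can have when its layers are narrow in comparison with the input dimension. The known constructions fold each input coordinate with a separate group of units. For this reason, a layer of width $n$ multiplies their number of regions by at most $4^{n/3}\approx 1.587^n$. We show that a group of units can fold its own coordinate while also carrying a linear signal for another group. A layer of even width $n$ with at least $n/2$ inputs then achieves the factor $\frac23\,3^{n/2}$, which is an improvement from width four on. Groups modelled on polygons raise the factor to $\Omega(1.759^n)$. In particular, $L$ layers of width $n$ can produce $2^{(0.8148\,n-11)L}$ linear regions. The best previous exponent per unit was $2/3$, and no exponent can exceed $1$.

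## 1 Introduction

A feedforward network with rectifier units computes a piecewise linear function, and the number of linear regions of this function is a standard measure of its complexity. Pascanu et al. (2014) used this measure to separate deep from shallow models. Montúfar et al. (2014, Theorem 4) explained the separation by letting each layer fold its input space. They proved that a network with $n_0$ inputs and hidden layers of widths $n_1,\dots,n_L\ge n_0$ can have

$$
\Big(\prod_{l=1}^{L-1}\Big\lfloor \frac{n_l}{n_0}\Big\rfloor^{n_0}\Big)\sum_{j=0}^{n_0}\binom{n_L}{j} \tag{1}
$$

linear regions. Related constructions are due to Telgarsky (2015) and Arora et al. (2018). Serra et al. (2018, Theorem 8) replaced $\lfloor n_l/n_0\rfloor$ by $\lfloor n_l/n_0\rfloor+1$ under the assumption $n_l\ge 3n_0$. Upper bounds were given by Raghu et al. (2017), Montúfar (2017), Serra et al. (2018), and Hinz and van de Geer (2019). Huchette et al. (2025) survey the subject.

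For fixed input dimension and depth, (1) has the right order of growth in the widths. Much less is known when the input dimension is comparable to the width or exceeds it, as is common in applications. A layer with $n_0\le n_l<2n_0$ contributes only the factor $1$ to (1), and narrower layers are not covered. To our knowledge, the best result in this regime is that of Serra et al. (2018). They spend three units on each of $n/3$ coordinates and obtain $\Omega(2^{2nL/3})$ regions from $L$ layers of width $n\le 3n_0$. No construction that folds the coordinates separately gains more per layer.

In this paper we improve the lower bound for layers of width below $3n_0$. The gain is exponential in the depth and, for widths up to $2n_0$, in the total number of units. Table 1 shows some small cases.

| Width $n$ | 4 | 6 | 8 | 10 | 12 | 16 | 32 | large $n$ |
|---|---|---|---|---|---|---|---|---|
| Best coordinatewise folding | 5 | 16 | 32 | 80 | 256 | 1280 | 2097152 | $\Theta(4^{n/3})$ |
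| This paper | 6 | 18 | 54 | 162 | 486 | 4374 | 28697814 | $\Omega(1.759^n)$ |

*Table 1: Factor contributed by one layer of width $n$, for $n_0\ge n/2$.*

Two rectifiers cut a line into three pieces, but they cannot fold the three pieces onto each other. They could do so if the next layer also received a linear copy of their input, and such a copy normally costs a third unit. Our main observation is that it can be carried by another pair of units, provided that this pair operates very close to its linear range. The second pair still has three pieces of its own, which can be folded with the help of a third pair, and so on. The same mechanism applies to larger groups of units, some of which are more efficient than pairs.

We do not claim that the resulting exponent is optimal. For widths of at least $3n_0$, our bound is that of Serra et al. (2018). The proofs are in the appendix.

## 2 Feedforward Networks and their Foldings

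In this section we reduce the counting of regions to a question about a single layer. We then rewrite that question in terms of systems of equations, which are easier to combine than layers.

### 2.1 Definitions

Write $[z]_+=\max\{0,z\}$, applied entrywise to vectors. A *rectifier network* with $n_0$ inputs and hidden layers of widths $n_1,\dots,n_L$ computes

$$
F(x)=w^\top (h_L\circ\cdots\circ h_1)(x),\qquad h_l(y)=[W_ly+b_l]_+ ,
$$

where $W_l\in\mathbb R^{n_l\times n_{l-1}}$, $b_l\in\mathbb R^{n_l}$ and $w\in\mathbb R^{n_L}$. There are no skip connections. A unit is *active* at an input if its pre-activation is positive.

A *linear region* of $F$ is a maximal connected set with non-empty interior on which $F$ is affine. We denote by $\mathcal R(n_0;n_1,\dots,n_L)$ the largest number of linear regions over all parameters. Several inequivalent notions of region are in use (Stargalla et al., 2025). Our bounds hold for all of them, because we exhibit open sets on which $F$ has pairwise different gradients.

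### 2.2 Composition of Foldings

**Definition 1.** A *folding* of $\mathbb R^d$ with $n$ units is a map

$$
\Phi\colon\mathbb R^d\to\mathbb R^d,\qquad \Phi(x)=B[Ax+a]_++b,
$$

with $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{d\times n}$. A zero $x$ of $\Phi$ is *regular* if no entry of $Ax+a$ vanishes and the Jacobian of $\Phi$ at $x$ is invertible. We denote by $T(n,d)$ the largest number of regular zeros of such a map.

Suitable neighborhoods of the regular zeros are mapped onto one common neighborhood of the origin. They are thus *identified* in the sense of Montúfar et al. (2014). The following statement is a version of their Lemma 2.

**Lemma 2.** *Let $1\le d\le\min\{n_0,\dots,n_{L-1}\}$ and $d<n_L$. Then*

$$
\mathcal R(n_0;n_1,\dots,n_L)\ \ge\ \Big(\prod_{l=1}^{L-1}T(n_l,d)\Big)\sum_{j=0}^{d}\binom{n_L}{j}.
$$

### 2.3 Coordinatewise Foldings

Applying two foldings to disjoint sets of coordinates shows that

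$$
T(n+n',d+d')\ge T(n,d)\,T(n',d'). \tag{2}
$$

The earlier lower bounds use products of foldings of the line. These are completely understood.

**Lemma 3.** *We have $T(1,1)=1$, $T(2,1)=2$, and $T(p,1)=p+1$ for $p\ge3$.*

The construction for $p\ge 3$ is due to Serra et al. (2018). Their Theorem 9 is stated for width two as well, but it rests on the same construction, which by Lemma 3 has no counterpart with two units. Since $T(p,1)\le4^{p/3}$ for every $p$, a product of foldings of the line with $n$ units in total has at most $4^{n/3}$ regular zeros.

### 2.4 Foldings as Systems of Equations

For a vector $z\in\mathbb R^n$ of pre-activations we write

$$
u=[z]_+,\qquad v=[-z]_+,\qquad\text{so that}\quad z=u-v .
$$

The zeros of a folding are described by two kinds of conditions. The vector $z$ must lie in the image of $x\mapsto Ax+a$, and the vector $u$ must satisfy $Bu+b=0$. As an intermediate step, we also allow conditions that involve both vectors.

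**Definition 4.** A *system* on $n$ units consists of $n$ equations $Pu+Qv=g$ in the unknown $z\in\mathbb R^n$. It has *type* $(r,s,c)$, where $r+s+c=n$, if its equations are divided into

- $r$ *activation equations*, which are affine in $u$;
- $s$ *pre-activation equations*, which are affine in $z$;
- $c$ *mixed equations*, on which there is no restriction.

A system with $s=0$ is a *block*. A solution is *regular* if it has no zero entry and its *coefficient matrix* is invertible. The $i$-th column of this matrix is that of $P$ if $z_i>0$, and that of $Q$ if $z_i<0$. We denote by $M(r,s,c)$ the largest number of regular solutions of a system of type $(r,s,c)$.

These systems are linear complementarity problems (Cottle et al., 1992). Those without mixed equations correspond to foldings.

**Lemma 5.** *For $1\le d\le n$ we have $T(n,d)=M(d,n-d,0)$.*

### 2.5 Stability to Perturbation

Once the signs of $z$ are fixed, a system becomes a square linear system in the positive unknowns $|z_1|,\dots,|z_n|$, with the coefficient matrix of Definition 4. This has three consequences, which we use throughout.

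1. Different regular solutions have different sign vectors.
2. Every regular solution persists, with the same signs, under all sufficiently small changes of $P$, $Q$ and $g$.
3. The sign vectors of the regular solutions do not change under invertible linear combinations of the equations, or when columns of $Q$ are multiplied by positive numbers.

Rescaling the columns of $Q$ destroys the form of a pre-activation equation, but it preserves the type of a block. We can therefore make $v$ as small as we like at all regular solutions of a block. Its units then satisfy $u\approx z$, although their sign vectors are as varied as before.

## 3 Narrow Rectifier Networks

We now use the near-linearity of blocks to remove mixed equations. We begin with the smallest case, then describe the general mechanism and an efficient block, and finally state the bound.

### 3.1 Illustration of the Construction

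Consider four units with two inputs,

$$
u_1=[x]_+,\quad u_2=[4+x+y]_+,\quad u_3=[4+x-y]_+,\quad u_4=[30+y]_+,
$$

and the folding

$$
\Phi=\big(u_2+u_3-4u_1-6,\ \ 3u_4-2u_2+2u_3-90\big).
$$

Put $\sigma=4+x$. For $\sigma>0$ and $y>-30$ we have

$$
\Phi_1=2-2|x|+\big[\,|y|-\sigma\,\big]_+,\qquad \Phi_2=y-2\max\{-\sigma,\min\{y,\sigma\}\}.
$$

The unit $u_4$ supplies a linear copy of $y$. With its help, the difference $u_2-u_3$ yields a zigzag $\Phi_2$ that vanishes at $y=0$ and $y=\pm2\sigma$. Meanwhile the sum $u_2+u_3$ supplies an approximate copy of $x$, which turns the single unit $u_1$ into an absolute value. The error term $[\,|y|-\sigma\,]_+$ moves the zeros but does not remove them. The six points

$$
(1,0),\qquad(-1,0),\qquad(6,\pm20),\qquad(-2,\pm4)
$$

are regular zeros, with Jacobian determinants $2$, $-2$, $-1$ and $3$, respectively. Hence $T(4,2)\ge6$, whereas the corresponding factor in (1) is $4$.

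### 3.2 Relaying Equations through Blocks

In general, each activation equation of a block can relay one mixed equation of another system, and no regular solutions are lost.

**Lemma 6.** *If $0\le k\le\min\{c,r'\}$, then*

$$
M(r+r',\ s+k,\ c+c'-k)\ \ge\ M(r,s,c)\,M(r',0,c').
$$

Passing a signal through a nearly linear unit is a familiar device in approximation theory (e.g., Kidger and Lyons, 2020). The point of Lemma 6 is that the relaying units also contribute their full number of solutions. Applying it repeatedly produces a hierarchy of scales, similar to those in the cubes of Klee and Minty (1972) and the Lasso paths of Mairal and Yu (2012).

A block of type $(c,0,c)$ relays as many mixed equations as it introduces, so copies of it can be chained indefinitely. The simplest example is the *pair*

$$
u_1+u_2=1,\qquad u_1+v_1=u_2+v_2, \tag{3}
$$

of type $(1,0,1)$. It has the solutions $z=(\frac12,\frac12)$, $(1,-1)$ and $(-1,1)$. Their coefficient matrices have determinants $-2$, $-1$ and $-1$, so all three are regular.

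**Proposition 7.** *Suppose that a block of type $(c,0,c)$, $c\geq 1$, has $K$ regular solutions. If $d=jc+e$ with integers $j\ge1$ and $e\ge0$, then*

$$
T(2d,d)\ge 2^c\,K^{j-1}\,3^e. \tag{4}
$$

*In particular, $T(2d,d)\ge2\cdot3^{d-1}$ for all $d\geq 1$, and*

$$
\lim_{d\to\infty}T(2d,d)^{1/d}=\sup_{c\ge1}M(c,0,c)^{1/c}. \tag{5}
$$

By (5), replacing all pre-activation equations of such a layer by arbitrary equations would not increase the exponential rate.

### 3.3 Blocks from Polygons

A grid with two hyperplanes per coordinate has $3^d$ cells, and the chain of pairs already attains two thirds of this number. To go further we need blocks that are not modelled on a grid. We obtain them by splitting units, an analogue of the wedge operation on polytopes (Klee and Walkup, 1967).

**Lemma 8.** *In a block of type $(r,0,c)$, any unit $i$ can be replaced by two units so that the result is a block of type $(r,0,c+1)$ with the following property. Each old regular solution with $z_i>0$ gives three regular solutions, and each with $z_i<0$ gives one. These solutions are all different, and they retain the signs of the other units.*

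We apply this to a block with one unit for each side of a regular $m$-gon. This block has type $(m-2,0,2)$, and it has a regular solution for each side, each vertex and the interior. Splitting $m-4$ consecutive units balances the type. For $m=16$ we obtain the following.

**Proposition 9.** *There is a block of type $(14,0,14)$ with at least $125\cdot3^{10}$ regular solutions.*

For comparison, fourteen pairs have $81\cdot3^{10}$ regular solutions.

### 3.4 Formal Result

Let $\beta=(125\cdot3^{10})^{1/14}=3.0944\ldots$, and define

$$
\tau(0)=1,\qquad \tau(q)=\max\Big\{2\cdot3^{q-1},\ \frac{\beta^{\,q}}{700}\Big\}\quad\text{for }q\ge1 .
$$

**Theorem 10.** *Consider a rectifier network with $n_0$ inputs and hidden layers of widths $n_1,\dots,n_L$. For every integer $d$ with $1\le d\le\min\{n_0,\dots,n_{L-1}\}$ and $d<n_L$,*

$$
\mathcal R(n_0;n_1,\dots,n_L)\ \ge\ \Big(\prod_{l=1}^{L-1}\mu(n_l,d)\Big)\sum_{j=0}^{d}\binom{n_L}{j},
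$$

*where*

$$
\mu(n,d)=\begin{cases}
\tau(n-d) & \text{if } d\le n\le2d,\\[2pt]
4^{\,n-2d}\,\tau(3d-n) & \text{if } 2d\le n\le3d,\\[2pt]
(\lfloor n/d\rfloor+1)^d & \text{if } n\ge3d.
\end{cases}
$$

We always have $\mu(n,d)\ge\lfloor n/d\rfloor^d$, so with $d=n_0$ each factor is at least the one in (1). At width $2n_0$, the factor $2^{n_0}$ becomes $\Omega(3.094^{n_0})$. For $2d\le n\le3d$, the ratio of $\mu(n,d)$ to the coordinatewise limit $4^{n/3}$ is $\Omega(1.228^{\,3d-n})$.

For layers of equal width $n\le 2n_0$ we take $d=\lfloor n/2\rfloor$.

**Corollary 11.** *A rectifier network with $L$ hidden layers of width $n\ge2$ and $n_0\ge\lfloor n/2\rfloor$ inputs can compute functions with at least*

$$
\tau(\lfloor n/2\rfloor)^{L-1}\,2^{n-1}\ \ge\ 2^{(0.8148\,n-11)L}
$$

*linear regions.*

This should be compared with the lower bound $\Omega(2^{2nL/3})$ of Serra et al. (2018) and the upper bound $2^{nL}$ of Montúfar et al. (2014, Proposition 3). The corollary also holds for leaky rectifiers (Appendix C).

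## 4 Conclusions and Outlook

We have shown that narrow rectifier layers can identify exponentially more neighborhoods than coordinatewise foldings allow. The gain comes from units that serve two purposes at once: they create regions, and they carry linear signals for other units. As a result, each unit of a deep network with high-dimensional input can contribute asymptotically more than $0.8148$ bits to the logarithm of the number of regions.

The optimal constant remains open. By (5), for foldings with twice as many units as dimensions it is determined by blocks. Any block of type $(c,0,c)$ with more than $\beta^c$ regular solutions would improve our exponent, and such a block is a finite object that could be found by computer. Our construction uses weights of very different magnitudes, and it would also be interesting to know how much of the gain survives at low precision.

## A Foldings and Systems

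**Proof of Lemma 2.** For $l<L$, choose a folding $\Phi_l$ of $\mathbb R^d$ with $n_l$ units and $T(n_l,d)$ regular zeros. Let $F_0\colon\mathbb R^{n_0}\to\mathbb R^d$ be a coordinate projection, and put $F_l=\Phi_l\circ F_{l-1}$. The outer affine map of $\Phi_l$ can be merged into the pre-activation of layer $l+1$, so these compositions fit the given architecture.

We claim that, after rescaling the arguments of the foldings, there are open balls $O_l\subseteq\mathbb R^d$ around the origin with the following property. For every $y\in O_l$ and every choice of regular zeros $x_1,\dots,x_l$ of $\Phi_1,\dots,\Phi_l$, some input $x$ satisfies $F_l(x)=y$ and produces in each layer $i\le l$ the same pre-activation signs as $\Phi_i$ has at $x_i$.

For $l=0$ any ball will do. Given $O_{l-1}$, replace $\Phi_l(x)$ by $\Phi_l(\gamma x)$, with $\gamma$ so large that all regular zeros lie in $O_{l-1}$. Each of them has an open neighborhood inside $O_{l-1}$ on which the signs are constant and $\Phi_l$ is affine and injective. The images of these finitely many neighborhoods contain a common ball $O_l$ around the origin. This proves the claim.

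For the last layer, take $n_L$ hyperplanes in general position in $\mathbb R^d$. They have $\sum_{j=0}^d\binom{n_L}{j}$ regions (Zaslavsky, 1975), and after scaling every region meets $O_{L-1}$. Since $d<n_L$, some sign vector belongs to no region. We orient the hyperplanes so that the all-negative vector is such a vector.

Let $N$ be the bound in the statement. We now have $N$ inputs at which no pre-activation vanishes and whose sequences $(S_1,\dots,S_L)$ of sets of active units are pairwise different. Each $S_l$ is non-empty: for $l<L$ because the Jacobian of $\Phi_l$ is invertible, and for $l=L$ by the choice of orientation. The same inputs have the same pre-activation signs for all parameters in an open set $\Theta$.

It remains to separate the regions, which we do by a standard genericity argument (cf. Hanin and Rolnick, 2019). Near an input with active sets $(S_1,\dots,S_L)$, the function $F$ is affine, and its derivative in the first input coordinate is

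$$
\sum_{(i_1,\dots,i_L)\in S_1\times\cdots\times S_L} w_{i_L}(W_L)_{i_Li_{L-1}}\cdots(W_2)_{i_2i_1}(W_1)_{i_11}.
$$

Different summands are different monomials in the weights. This polynomial therefore determines the non-empty set $S_1\times\cdots\times S_L$, and hence each $S_l$. So the $N$ polynomials are pairwise different, and they take pairwise different values at some point of $\Theta$. For these parameters, $F$ has at least $N$ linear regions. $\square$

**Proof of Lemma 3.** The breakpoints of $p$ units divide the line into at most $p+1$ intervals, each of which contains at most one regular zero. An interval on which no unit is active contains none. This gives $T(p,1)\le p+1$ and $T(1,1)\le1$.

Suppose that two units give three regular zeros. Then there are three intervals, with non-zero slopes of alternating signs. Some unit is active on each interval, so the active sets are $\{1\},\{1,2\},\{2\}$, up to relabelling. The middle slope is then the sum of the two outer slopes, which have equal signs. This is a contradiction, so $T(2,1)\le2$.

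The maps $[x]_+-1$ and $[x]_++[-x]_+-1$ attain the bounds for $p=1,2$. For $p\ge3$, take

$$
3[x-1]_+-2[x-2]_++2[3-x]_++2\sum_{i=4}^{p}(-1)^{i+1}[x-i]_+-\tfrac92 .
$$

Its slopes are $-2,1,-1,1,\dots$, and its value at $i\in\{1,\dots,p\}$ is $(-1)^i/2$. Hence $\frac34$ and $\frac32,\frac52,\dots,p+\frac12$ are regular zeros. $\square$

**Proof of Lemma 5.** A system of type $(d,n-d,0)$ has the form $Bu+b=0$, $Cz=g$. Let $z$ be a solution without zero entries, and let $D$ be the diagonal $0/1$ matrix that marks its positive entries. Up to the signs of its columns, the coefficient matrix is

$$
\begin{pmatrix}BD\\ C\end{pmatrix}.
$$

Thus $z$ is regular exactly when $C$ has rank $n-d$ and $BD$ is injective on $\ker C$.

If the system has a regular solution, we can write $\{z: Cz=g\}=\{Ax+a:x\in\mathbb R^d\}$ with $A$ injective. Regularity then means that $BDA$ is invertible. So the regular solutions correspond bijectively to the regular zeros of $B[Ax+a]_++b$.

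Conversely, if a folding has a regular zero, then $A$ is injective. The image of $x\mapsto Ax+a$ is then defined by $n-d$ independent equations $Cz=g$, and the same correspondence applies. $\square$

## B Rectifier Networks

**Proof of Lemma 6.** Take a system of type $(r,s,c)$ in the unknown $z$ and a block of type $(r',0,c')$ in the unknown $z'$, each with the maximal number of regular solutions.

Select $k$ mixed equations of the first system. Substituting $v=u-z$, we write them as

$$
\xi(z)=\eta(u),
$$

where $\xi$ and $\eta$ are affine maps to $\mathbb R^k$. We write the block as

$$
Bu'=b,\qquad B'u'=b',\qquad Pu'+Qv'=g,
$$

where the three groups consist of $k$, $r'-k$ and $c'$ equations.

For $\delta>0$, define a system in the unknown $(z,\hat z)$. It consists of the unselected equations of the first system, together with

$$
\begin{aligned}
B\hat z-b&=\delta\,\xi(z), &&\text{(6a)}\\
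B\hat u-b&=\delta\,\eta(u), &&\text{(6b)}\\
B'\hat u&=b', &&\text{(6c)}\\
P\hat u+\delta^{-2}Q\hat v&=g. &&\text{(6d)}
\end{aligned}
$$

The equations (6a) are pre-activation equations, and (6b) and (6c) are activation equations. So the type is $(r+r',\,s+k,\,c+c'-k)$.

To count the regular solutions, substitute $\hat u=u'$ and $\hat v=\delta^2v'$. Then replace (6a) by the difference of (6a) and (6b), divided by $\delta$. By Section 2.5, neither step changes the number of regular solutions. Since $B\hat z-B\hat u=-\delta^2Bv'$, the four groups become

$$
\begin{aligned}
\xi(z)-\eta(u)&=-\delta\,Bv', &\qquad B'u'&=b',\\
Bu'-b&=\delta\,\eta(u), &\qquad Pu'+Qv'&=g.
\end{aligned} \tag{7}
$$

The coefficients in (7) are continuous at $\delta=0$. At that value, (7) and the unselected equations are the two original systems side by side. Each pair of their regular solutions is a regular solution of this union, because its coefficient matrix is block diagonal after reordering the rows. All $M(r,s,c)\,M(r',0,c')$ of these solutions persist for sufficiently small $\delta>0$. $\square$

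**Proof of Proposition 7.** Start with the system $u_i+v_i=1$, $i=1,\dots,c$. It has type $(0,0,c)$ and $2^c$ regular solutions. Apply Lemma 6 with the given block and $k=c$, a total of $j-1$ times. Then apply it $e$ times with the pair (3) and $k=1$. The result has type $(d-c,\,d-c,\,c)$ and at least $2^cK^{j-1}3^e$ regular solutions.

Finally, apply Lemma 6 with $k=c$ and the block $u_i=1$, $i=1,\dots,c$. This block has type $(c,0,0)$ and one regular solution. We reach type $(d,d,0)$, and Lemma 5 gives (4). Taking the pair as the given block yields $T(2d,d)\ge2\cdot3^{d-1}$.

For fixed $c$, inequality (4) with $j=\lfloor d/c\rfloor$ shows that

$$
\liminf_{d\to\infty} T(2d,d)^{1/d}\ge M(c,0,c)^{1/c}.
$$

Conversely, a pre-activation equation may be regarded as a mixed equation, so $T(2d,d)=M(d,d,0)\le M(d,0,d)$. Together these prove (5). $\square$

**Proof of Lemma 8.** Call the new units $i'$ and $i''$. In all equations of the block substitute

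$$
u_i=u_{i'}+u_{i''},\qquad v_i=\varepsilon\,(v_{i'}+v_{i''}),
$$

and add the mixed equation

$$
\Delta:=(u_{i'}+v_{i'})-(u_{i''}+v_{i''})=0 .
$$

Activation equations remain activation equations, so the new system has type $(r,0,c+1)$.

Consider an old regular solution with $z_i>0$, and first let $\varepsilon=0$. Keeping the other entries, we obtain three solutions with

$$
(z_{i'},z_{i''})=(z_i/2,\,z_i/2),\qquad(z_i,\,-z_i),\qquad(-z_i,\,z_i).
$$

For each of these three sign patterns, the map

$$
(|z_{i'}|,|z_{i''}|)\mapsto(u_{i'}+u_{i''},\ \Delta)
$$

is an invertible linear change of variables. It turns the new linear system into the old one, together with the equation $\Delta=0$ for an additional variable. The three solutions are therefore regular, and they persist for small $\varepsilon>0$.

Now consider an old regular solution with $z_i<0$. For every $\varepsilon>0$, setting $z_{i'}=z_{i''}=z_i/(2\varepsilon)$ gives a solution. It is regular by the same argument, with the new variables $\varepsilon(v_{i'}+v_{i''})$ and $\Delta$.

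There are finitely many old regular solutions, so one $\varepsilon>0$ serves for all of them. The new solutions have pairwise different sign vectors. $\square$

**Proof of Proposition 9.** Let $m=16$ and $\theta_i=2\pi i/m$, with indices modulo $m$. Consider the system

$$
u+Gv=\mathbf 1,\qquad G_{ij}=\cos(\theta_i-\theta_j).
$$

The matrix $G$ is the Gram matrix of the unit normals of a regular $m$-gon, and it has rank two. Multiplying the system by an invertible matrix whose first $m-2$ rows annihilate $G$, we obtain a block of type $(14,0,2)$.

We list solutions according to their set $J$ of inactive units. In each case $v_j=0$ for $j\notin J$.

- For $J=\emptyset$, take $u=\mathbf 1$.
- For $J=\{i\}$, take $v_i=1$. Then $u_j=1-\cos(\theta_j-\theta_i)$, which vanishes for $j=i$ and is positive otherwise.
- For $J=\{i,i+1\}$, take $v_i=v_{i+1}=1/(2\cos^2(\pi/m))$. Then
$$
u_j=1-\frac{\cos(\theta_j-\theta_i-\pi/m)}{\cos(\pi/m)}.
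$$
The angle in the numerator is an odd multiple of $\pi/m$, and it equals $\pm\pi/m$ modulo $2\pi$ exactly for $j\in J$. So $u_j$ vanishes on $J$ and is positive elsewhere.

The coefficient matrix has determinant $\det G_{J,J}$. This equals $1$, $1$ and $\sin^2(2\pi/m)$ in the three cases, so all $33$ solutions are regular.

Now apply Lemma 8 successively to the units $1,\dots,12$. The type becomes $(14,0,14)$, and the solution with inactive set $J$ gives $3^{12-|J\cap\{1,\dots,12\}|}$ regular solutions. The sets $J$ are distributed as follows.

- Eight contain no split unit: the empty set, four singletons, and three pairs inside $\{13,\dots,16\}$.
- Fourteen contain one: twelve singletons, $\{12,13\}$, and $\{16,1\}$.
- Eleven contain two: the pairs $\{i,i+1\}$ with $1\le i\le11$.

The total is $8\cdot3^{12}+14\cdot3^{11}+11\cdot3^{10}=125\cdot3^{10}$. $\square$

**Proof of Theorem 10.** We first show that $T(2q,q)\ge\tau(q)$ for $q\ge1$. Proposition 7 gives $T(2q,q)\ge2\cdot3^{q-1}$. For the second term in $\tau$, note that $(3/\beta)^{14}=81/125$. If $q<14$, then

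$$
2\cdot3^{q-1}\ge\frac23\cdot\frac{81}{125}\,\beta^q>\frac{\beta^q}{700}.
$$

If $q=14j+e$ with $j\ge1$ and $0\le e<14$, then Propositions 7 and 9 give

$$
T(2q,q)\ \ge\ 2^{14}\beta^{14(j-1)}3^e\ =\ \beta^q\,\frac{2^{14}}{125\cdot3^{10}}\Big(\frac3\beta\Big)^{e}\ \ge\ \beta^q\,\frac{2^{14}}{125^2\cdot3^{6}}\ >\ \frac{\beta^q}{700}.
$$

The last step uses $125^2\cdot3^6=11390625<11468800=700\cdot2^{14}$.

Next we show that $T(n,d)\ge\mu(n,d)$, using (2) and Lemma 3.

- If $d\le n\le2d$, fold $q=n-d$ coordinates jointly with $2q$ units, and give one unit to each of the other $2d-n$ coordinates.
- If $2d\le n\le3d$, fold $q=3d-n$ coordinates jointly with $2q$ units, and give three units to each of the other $n-2d$ coordinates.
- If $n\ge3d$, give at least $\lfloor n/d\rfloor\ge3$ units to each coordinate.

The joint folding is omitted when $q=0$. The theorem now follows from Lemma 2. $\square$

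**Proof of Corollary 11.** Let $d=\lfloor n/2\rfloor$. We have $T(n,d)\ge T(2d,d)\ge\tau(d)$, since a spare unit can be given a constant positive pre-activation and outgoing weight zero. Also $\sum_{j=0}^d\binom nj\ge2^{n-1}$. Lemma 2 then gives the first bound.

Since $\log_2\beta>1.6296$, $\log_2700<9.5$ and $d\ge(n-1)/2$, we have $\log_2\tau(d)\ge0.8148\,n-11$. The exponent $n-1$ of the last factor satisfies the same inequality. $\square$

## C Other Networks

**Proposition 12.** *Corollary 11 remains true for the leaky rectifier $\max\{z,\lambda z\}$, for every $0<\lambda<1$.*

**Proof.** The activation vector is now $y=u-\lambda v$. Call a system *leaky* if its activation equations are affine in $y$ instead of $u$. Lemma 5 holds for leaky systems and leaky foldings, with the zero diagonal entries of $D$ replaced by $\lambda$.

In the proof of Lemma 6, let the first system be leaky and let the second be an ordinary block. Since $\lambda\ne1$, the selected mixed equations can be written as $\xi(z)=\eta(y)$. In (6b) and (6c), replace $u$ and $\hat u$ by $y$ and $\hat y$. This gives a leaky system of the stated type. After the substitution we have

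$$
\hat y=u'-\lambda\delta^2v',\qquad B\hat z-B\hat y=-(1-\lambda)\,\delta^2Bv',
$$

so the limit at $\delta=0$ is again the two systems side by side.

The chain in the proof of Proposition 7 starts from a system without activation equations, which is leaky. It therefore yields a leaky folding of $\mathbb R^d$ with $2d$ units and at least $\tau(d)$ regular zeros. The units of the final block are active at all of these zeros.

We compose such foldings as in the proof of Lemma 2, so that all sets $S_l$ are again non-empty. In the derivative of $F$, a path with $k$ inactive units now has coefficient $\lambda^k$. The monomials with coefficient $1$ are exactly those indexed by $S_1\times\cdots\times S_L$. The polynomials are thus pairwise different, and the count is the same as before. $\square$
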